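\documentclass[12pt]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Multigrid in H(div) with Doubling Weights]{Multigrid in H(div) with Doubling Weights:\\ a Necessary and Sufficient Condition for Robust Convergence}
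\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the doubling weights $w$ for which the multigrid V-cycle with vertex patch smoothing is a robust solver for the form $\int w\,(u\cdot v+\tau\dive u\dive v)$. We work with lowest order Raviart--Thomas elements on nested quasi-uniform meshes of a Lipschitz polyhedron in $\RR^n$, under natural boundary conditions. The V-cycle converges uniformly in the meshsize and in $\tau>0$ if and only if $w$ satisfies Muckenhoupt's $A_2$ condition on the balls whose doubles lie in the domain. No $A_2$ condition is required at the boundary, where the radial weights of axisymmetric problems degenerate. The same condition is sufficient in $H(\curl)$ and for Whitney forms of every degree, even when the two terms carry unrelated doubling weights and the coefficients are measurable matrices comparable to these weights.
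\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\RR^n$, $n\geq2$, be a bounded Lipschitz polyhedron, and let $w$ be a weight on $\Omega$, that is, an integrable function that is positive almost everywhere. For $\tau>0$, we are interested in the weighted $H(\dive)$ problem
\begin{equation}\label{model}
\int_\Omega w\,u\cdot v+\tau\int_\Omega w\dive u\dive v=\int_\Omega f\cdot v\quad\text{for all }v,
\end{equation}
with no boundary condition imposed on $u$ or $v$. The weight may come from a material law, with $\tau$ an augmented Lagrangian parameter. It may also come from a change of coordinates: reducing an axisymmetric problem to its meridian domain produces powers of the distance $r$ to the axis.

For $w=1$ and convex $\Omega$, Arnold, Falk and Winther \cite{AFW97,AFW00} proved that the V-cycle with vertex patch smoothing converges uniformly in the meshsize and in $\tau$. Hiptmair \cite{H97,H98} introduced a different smoother, and an analysis for $H(\curl)$ without convexity is given in \cite{HZ}. For the weight $r$, uniform convergence was proved for scalar equations in \cite{GP}, for the meridian $H(\curl)$ problem in \cite{CGO}, and by Oh \cite{O19} for each fixed nonzero Fourier mode of the $H(\dive)$ problem. The last two proofs draw on the regularity theory of a convex body of revolution, and so they are tied to this particular weight.

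For classes of degenerate weights, the results we know of concern scalar diffusion. Griebel, Scherer and Schweitzer \cite{GSS} proved multilevel norm equivalences for $A_1$ weights. Chen, Nochetto, Ot\'arola and Salgado \cite{CNOS} treated the V-cycle for $A_2$ weights, with a bound that deteriorates with the number of levels. However, the weights $r$ and $r^3$ that appear in \cite{O19} are not $A_2$ weights on a domain adjacent to the axis. This raises the question of which property of a weight makes multigrid in $H(\dive)$ work.

We answer this question for all doubling weights, for lowest order elements on nested quasi-uniform meshes. \emph{The V-cycle for \eqref{model} converges uniformly in the meshsize and in $\tau$ if and only if}
\begin{equation}\label{A2}
A(w):=\sup_{B:\ 2B\subset\Omega}\Big(\frac1{|B|}\int_Bw\Big)\Big(\frac1{|B|}\int_B\frac1w\Big)<\infty,
\end{equation}
where $B$ is a ball and $2B$ is the concentric ball of twice the radius. We call \eqref{A2} the \emph{interior $A_2$ condition}. The result is quantitative: on each mesh, the contraction number for the worst $\tau$ is bounded from both sides in terms of a computable discrete version of $A(w)$ (Theorem~\ref{main}). For example, if $\gamma\geq0$, then $w=|x-x_0|^\gamma$ is always admissible when $x_0\in\partial\Omega$, and it is admissible exactly for $\gamma<n$ when $x_0\in\Omega$. The radial weights are harmless because the axis does not meet the interior of the meridian domain.

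We prove sufficiency in greater generality (Theorem~\ref{suff}). It holds for forms of every degree, so in particular in $H(\curl)$, and for coupled systems of forms. Each term may carry its own doubling weight satisfying \eqref{A2}, with no relation between the weights. The coefficient may be any symmetric measurable matrix comparable to them. The problem of \cite{O19} is one such system.

Neither elliptic regularity nor the usual strengthened Cauchy--Schwarz inequality is available here, and we use two constructions in their place. The first is a multilevel decomposition in which every single patch component commutes with the exterior derivative and, apart from the coarsest and finest steps, annihilates constants. It does not depend on the weights, and it samples its argument only away from the boundary. It builds on Sch\"oberl's commuting quasi-interpolation operators and their use in multilevel theory \cite{S01,S05}; see also \cite{CW}, and see \cite{FW} for commuting local decompositions on a single mesh. The second construction corrects this decomposition on those elements, of any level, where the term without derivatives dominates. The resulting terms in the Xu--Zikatanov identity \cite{XZ} are summed by stopping time arguments from weighted Littlewood--Paley theory \cite{Wilson,L11,LL}.

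Section~\ref{prelim} fixes the notation and the class of problems. The commuting decomposition is stated in section~\ref{commuting}, and the weighted estimate is proved in section~\ref{square}. Section~\ref{algorithm} contains the algorithm and the main theorems, which are proved in section~\ref{analysis}. Section~\ref{examples} gives sharp examples and the application to axisymmetric domains, and section~\ref{conclusion} lists what remains open. The construction of the decomposition is deferred to the Appendix.

\section{Preliminaries}\label{prelim}

This section describes the meshes, the weights and the bilinear forms.

We assume that $\Omega$ is a bounded, connected polyhedral domain whose boundary is locally the graph of a Lipschitz function. Let $\TT_0,\TT_1,\dots$ be nested conforming simplicial meshes of $\Omega$, and put $h_l=2^{-l}$. We assume that there is a $c_0$ such that each closed element $T\in\TT_l$ has diameter at most $c_0h_l$ and contains a ball of radius $h_l/c_0$. We then write $h_T=h_l$. Elements of different levels are regarded as distinct. We call $T$ a \emph{descendant} of $S$ if $T\subset S$ and $h_T\leq h_S$. For a vertex $\nu$ of $\TT_l$, the patch $\omega_{l,\nu}$ is the union of the elements of $\TT_l$ that contain $\nu$.

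An element $T$ is \emph{interior} if $T\cap\partial\Omega=\emptyset$. The sum of the hat functions of its vertices then equals one on $T$ and zero on $\partial\Omega$, so $\dist(T,\partial\Omega)\geq ch_T$ for a fixed $c>0$.

We write $w(E)=\int_Ew$, $\av{f}_E=|E|^{-1}\int_Ef$ and $\|f\|_w^2=\int_\Omega w|f|^2$. For a weight or other scalar function $f$, the function equal to $\av f_T$ on each $T\in\TT_l$ is denoted by $f_l$. A weight is \emph{doubling} if
\[
w(B(x,2\rho)\cap\Omega)\leq C_w\,w(B(x,\rho)\cap\Omega)\quad\text{for all }x\in\overline\Omega,\ \rho>0.
\]
The constants denoted by $C$, or hidden in $\lesssim$ and $\simeq$, may depend on $\Omega$, on the mesh sequence, on the doubling constants, and on the numbers $N$ and $\kappa$ introduced below. They do not depend on the level, or on the weights in any other way. For a doubling weight,
\begin{align}
w(T')&\simeq w(T)&&\text{if }h_{T'}\simeq h_T\text{ and }\dist(T,T')\lesssim h_T,\label{dbl}\\
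\int_Tw|p|^2&\simeq w(T)\max_T|p|^2&&\text{if $p$ is affine on $T$.}\label{poly}
\end{align}
In \eqref{dbl}, $T'$ may be replaced by a nearby ball in $\Omega$ of radius $\simeq h_T$. This gives \eqref{poly}, since $|p|\geq\frac12\max_T|p|$ on such a ball inside $T$.

The discrete version of \eqref{A2} on the mesh $\TT_L$ is
\begin{equation}\label{AL}
A_L(w)=\max\big\{\av{w}_T\av{1/w_L}_T:\ T\in\TT_l\text{ interior},\ 0\leq l\leq L\big\},
\end{equation}
with $A_L(w)=1$ if there is no such element. It is at least one, it is unchanged when $w$ is multiplied by a constant, and it can be computed from the values of $w_L$ in one pass through the hierarchy.

\begin{lemma}\label{equiv}
If $w$ is doubling, then $\sup_LA_L(w)\simeq A(w)$, where both sides may be infinite.
\end{lemma}

\begin{proof}
We have $w_L\to w$ almost everywhere. By Jensen's inequality and Fatou's lemma, $\sup_LA_L(w)$ is therefore the supremum of $\av w_T\av{1/w}_T$ over all interior elements. An interior element is covered by boundedly many balls $B$ of comparable size with $2B\subset\Omega$. Conversely, such a ball is covered by boundedly many interior elements of comparable size. Now use \eqref{dbl}.
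\end{proof}

Let $V_l^m$ be the space of Whitney $m$-forms on $\TT_l$, without boundary conditions \cite{AFW06}. For $m=0,1,n-1,n$ these are the lowest order Lagrange, N\'ed\'elec, Raviart--Thomas and discontinuous elements. In the first three cases the exterior derivative $d$ is the gradient, the curl and the divergence. Forms are identified with their vectors of Cartesian components when we take norms or averages. The basis $\{\phi_s\}$ of $V_l^m$ is dual to the integrals over the oriented $m$-simplices $s$ of $\TT_l$, and $|\phi_s|+h_l|d\phi_s|\lesssim h_l^{-m}$. Let
\[
V^m_{l,\nu}=\{v\in V_l^m:\supp v\subset\omega_{l,\nu}\}.
\]
We choose a vertex $\nu(s)$ of each simplex $s$, and split $v\in V_l^m$ as
\begin{equation}\label{nodal}
v=\sum_\nu v^{(\nu)},\qquad v^{(\nu)}=\sum_{\nu(s)=\nu}\Big(\int_sv\Big)\phi_s\in V^m_{l,\nu}.
\end{equation}
Then $\|v^{(\nu)}\|_{L^\infty}\lesssim\|v\|_{L^\infty(\omega_{l,\nu})}$. If $m<n$ and $\omega_{l,\nu}\cap\partial\Omega=\emptyset$, then integration by parts against constant and affine forms gives
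\begin{equation}\label{cancel}
\int_\Omega (dv)\,dx=0,\qquad\Big|\int_\Omega v\,dx\Big|\lesssim h_l\int_\Omega|dv|\,dx\qquad\text{for }v\in V^m_{l,\nu}.
\end{equation}

Now fix degrees $m_1,\dots,m_N\in\{0,\dots,n\}$, and let $V_l=\prod_iV_l^{m_i}$ and $V_{l,\nu}=\prod_iV_{l,\nu}^{m_i}$. For $u=(u^1,\dots,u^N)$ put
\[
\DD u=(u^1,\dots,u^N,du^1,\dots,du^N).
\]
To these $2N$ blocks we attach doubling weights
\[
(w_1,\dots,w_{2N})=(\beta_1,\dots,\beta_N,\alpha_1,\dots,\alpha_N).
\]
Subscripts $i,j,j'$ on a weight always refer to blocks. If $m_i=n$, the block $du^i$ is empty and we set $\alpha_i=\beta_i$. Let $\sa(x)$ be a measurable symmetric matrix, with blocks $\sa_{jj'}$, such that
\begin{equation}\label{ell}
\kappa^{-1}\sum_jw_j|\xi_j|^2\leq\sa\xi\cdot\xi\leq\kappa\sum_jw_j|\xi_j|^2\quad\text{for all }\xi,\text{ a.e.\ in }\Omega.
\end{equation}
The bilinear form that we study is
\begin{equation}\label{form}
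\Lambda(u,v)=\int_\Omega\sa\,\DD u\cdot\DD v,
\end{equation}
and its norm is $\|\cdot\|_\Lambda$. Problem \eqref{model} is the case $N=1$, $m_1=n-1$, $\beta_1=w$, $\alpha_1=\tau w$, $\kappa=1$.

\section{A Commuting Multilevel Decomposition}\label{commuting}

No weights appear in this section. Let $M>5c_0$ be a constant, to be fixed by Theorem~\ref{decomp}. For $T\in\TT_l$, let $\NN(T)$ be the union of the elements of $\TT_l$ at distance less than $Mh_l$ from $T$, and let $\NN^\circ(T)$ be the union of the interior ones among them. If $T$ is a descendant of $S$, then $\NN(T)\subset\NN(S)$. Put
\[
[f]_T=\frac1{|T|}\int_{\NN(T)}|f|,\qquad[f]^\circ_T=\frac1{|T|}\int_{\NN^\circ(T)}|f|.
\]
Let $Z(T)$ be the set of functions $\zeta$ supported in $\NN(T)$ that satisfy $\int\zeta=0$, and $|\zeta|+h_l|\nabla\zeta|\leq1$ inside each element of $\TT_l$. Jumps between elements are allowed. We define
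\[
\osc_T(f)=\sup_{\zeta\in Z(T)}\frac1{|T|}\Big|\int_\Omega f\zeta\Big|.
\]
This is a mesh version of the building block of Wilson's intrinsic square function \cite{Wilson}.

\begin{theorem}\label{decomp}
There are $M$ and $l_0\geq1$, and for every degree $m$ there are linear operators
\[
\Pi_l:\textstyle\bigcup_LV_L^m\to V_l^m\ \ (l\geq l_0),\qquad\Delta_{l,\nu}:\bigcup_LV_L^m\to V^m_{l,\nu}\ \ (l>l_0),
\]
and $\Delta^*_{l,\nu}:V_l^m\to V^m_{l,\nu}$ $(l>l_0)$, with the following properties.
\begin{enumerate}
\item {\em Commutativity.} Each of these operators commutes with $d$.
\item {\em Decomposition.} $\Pi_l-\Pi_{l-1}=\sum_\nu\Delta_{l,\nu}$, and $I-\Pi_l=\sum_\nu\Delta^*_{l,\nu}$ on $V_l^m$.
\item {\em Local bounds.} If $\nu$ is a vertex of $T\in\TT_l$, then, for each operator that is defined,
\begin{align}
\|\Pi_lv\|_{L^\infty(\omega_{l,\nu})}+\|\Delta_{l,\nu}v\|_{L^\infty}&\lesssim[v]^\circ_T,\label{b1}\\
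\|\Pi_lv-\av v_T\|_{L^\infty(\omega_{l,\nu})}+\|\Delta_{l,\nu}v\|_{L^\infty}&\lesssim\osc_T(v),\label{b2}\\
\|\Delta^*_{l,\nu}v\|_{L^\infty}&\lesssim\|v\|_{L^\infty(\NN(T))}.\label{b3}
\end{align}
\end{enumerate}
\end{theorem}

The proof is in the Appendix. The first few levels are handled by linear algebra.

\begin{lemma}\label{coarse}
For each $l\geq1$ there are linear maps $\pi_0:V_l^m\to V_0^m$ and $\pi_\nu:V_l^m\to V^m_{l,\nu}$, defined for all $m$, that commute with $d$ and satisfy $\pi_0+\sum_\nu\pi_\nu=I$.
\end{lemma}

\begin{proof}
The inclusion of each Whitney complex in the de Rham complex of $\Omega$ induces an isomorphism on cohomology \cite{AFW06}. Hence so does the inclusion $V_0^\bullet\subset V_l^\bullet$. For complexes of finite dimensional vector spaces, this implies that $I-\pi_0=dR+Rd$ for a cochain map $\pi_0$ into $V_0^\bullet$ and linear maps $R:V_l^m\to V_l^{m-1}$. Put $R_\nu v=(Rv)^{(\nu)}$ and $\pi_\nu=dR_\nu+R_\nu d$.
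\end{proof}

\section{A Weighted Square Function Estimate}\label{square}

Here we sum the local quantities that will appear in the multigrid analysis. We write $\MM_\rho$ for the centered maximal operator of the measure $\rho\,dx$ on $\Omega$, and $\MM=\MM_1$. It is of weak type $(1,1)$ and bounded on $L^2(\rho\,dx)$, with constants that depend only on $n$ \cite[Theorem 2.19]{Mattila}. If $T$ is a descendant of $S$, then $[f]_T\lesssim\MM(f\chi_{\NN(S)})$ on $T$. Hence
\begin{equation}\label{weak}
\Big|\bigcup\{T\text{ a descendant of }S:\ [f]_T>\lambda\}\Big|\leq C_1\lambda^{-1}[f]_S|S|,
\end{equation}
where we may take $C_1\geq1$. We begin with an unweighted estimate, proved by classical Calder\'on--Zygmund arguments.

\begin{lemma}\label{carleson}
Let $f\in L^1(\Omega)$, and let $\FF$ be any family of descendants of $S$ such that $[f]_T\leq\lambda$ for all $T\in\FF$. Then
\[
\sum_{T\in\FF}\osc_T(f)^2|T|\lesssim\lambda^2|S|.
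\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{bessel}
\sum_{l\geq0}\sum_{T\in\TT_l}\osc_T(g)^2|T|\lesssim\|g\|_{L^2}^2\quad\text{for }g\in L^2(\Omega).
\end{equation}
Write $g$ as the orthogonal sum of $g^0=g_0$ and $g^q=g_q-g_{q-1}$, $q\geq1$, and let $T\in\TT_l$. If $q>l$, then $g^q$ has mean zero on each element of $\TT_{q-1}$, so $\osc_T(g^q)\lesssim2^{l-q}[g^q]_T$. If $q\leq l$, then $\osc_T(g^q)\leq[g^q]_T$, and $\osc_T(g^q)=0$ unless $\NN(T)$ lies within distance $Ch_l$ of the element boundaries of $\TT_q$. That strip fills a fraction $\lesssim2^{q-l}$ of each element of $\TT_q$, on which $g^q$ is constant. In both cases
\[
\sum_{T\in\TT_l}\osc_T(g^q)^2|T|\lesssim2^{-|l-q|}\|g^q\|^2_{L^2}.
\]
The triangle inequality and Young's inequality for sequences give \eqref{bessel}.

We may assume $\lambda>0$. Suppose next that $\FF$ contains $S$ and, with each $T$, all elements between $T$ and $S$. Choose $C_2$ so that $\av{|f|}_{T'}\leq C_2[f]_T$ whenever $T'\subset\NN(T)$ has the level of $T$. Consider the maximal elements $Q\subset\NN(S)$ with $h_Q\leq h_S$ and $\av{|f|}_Q>C_2\lambda$. If such a $Q$ overlaps $\NN(T)$ for some $T\in\FF$, then $h_Q<h_T$. Otherwise $Q$ would lie in $\NN(T'')$, where $T''\in\FF$ is the ancestor of $T$ on the level of $Q$, and this contradicts the choice of $C_2$.

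On $\NN(S)$, write $f=g+b$ with $b=\sum_Q(f-\av f_Q)\chi_Q$. By maximality $\av{|f|}_Q\lesssim\lambda$, and $|g|\lesssim\lambda$ almost everywhere. Thus \eqref{bessel} bounds the contribution of $g\chi_{\NN(S)}$ by $C\lambda^2|S|$. Since $b$ has mean zero on each $Q$,
\[
\osc_T(b)\lesssim\lambda\sum_{Q\subset\NN(T)}\frac{h_Q}{h_T}\frac{|Q|}{|T|}\lesssim\lambda\qquad(T\in\FF).
\]
Multiplying the two bounds, we get
\[
\sum_{T\in\FF}\osc_T(b)^2|T|\lesssim\lambda^2\sum_Q|Q|\sum_{h_l>h_Q}\frac{h_Q}{h_l}\lesssim\lambda^2|S|.
\]

In the general case we may take $\FF$ finite and nonempty. Let $C_*$ be the supremum, over all elements $S'$, of $(\lambda^2|S'|)^{-1}\sum\osc_T(f)^2|T|$, where the sum is over the descendants of $S'$ in $\FF$. The maximal such descendants do not overlap, so $C_*$ is attained at some $S'\in\FF$. By \eqref{weak}, the maximal descendants $S''$ of $S'$ with $[f]_{S''}>2C_1\lambda$ have total measure at most $|S'|/2$. The descendants of $S'$ that descend from no $S''$ form a family of the kind just treated. Hence $C_*\leq C+C_*/2$, which proves the lemma.
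\end{proof}

For the rest of this section, fix $L>l_0$ and put
\[
A=\max_jA_L(w_j),\qquad\sigma_j=1/(w_j)_L.
\]
We call $T\in\TT_l$ \emph{deep} if $l_0<l\leq L$ and $\dist(T,\partial\Omega)\geq(M+4c_0)h_l$. The remaining elements of the levels $l_0,\dots,L$ are \emph{shallow}, and they satisfy $\dist(T,\partial\Omega)\lesssim h_T$. The descendants of a deep element, down to level $L$, are deep. If $T$ is deep and $x\in T$, then the ball $B_x=B(x,(M+2c_0)h_T)$ contains $\NN(T)$, and all elements of the level of $T$ that meet $B_x$ are interior. Therefore $\NN^\circ(T)=\NN(T)$, and by \eqref{dbl} and \eqref{AL},
\begin{equation}\label{ball}
\av{(w_j)_L}_{B_x}\av{\sigma_j}_{B_x}\lesssim A.
\end{equation}
The next lemma adapts Lerner's proof \cite{L08} of the weighted maximal inequality.

\begin{lemma}\label{maximal}
Let $\rho=(w_j)_L$ or $\rho=\sigma_j$. For each $f\in L^2(\Omega)$ there is a $g\geq0$ with $\|g\|_{L^2}\lesssim\|f\|_\rho$ such that $[f]_T[\rho]_T^{1/2}\lesssim A\av g_T$ for all deep $T$.
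\end{lemma}

\begin{proof}
Let $G=\MM_{1/\rho}(\rho f)$ and $g=G\rho^{-1/2}$. Then $\|g\|_{L^2}\lesssim\|\rho f\|_{1/\rho}=\|f\|_\rho$. For $x\in T$, \eqref{ball} gives
\[
[f]_T\lesssim\av{|f|}_{B_x}\leq G(x)\av{1/\rho}_{B_x}\lesssim A\,G(x)/[\rho]_T.
\]
Finally, $[\rho]_T^{-1/2}\leq\av\rho_T^{-1/2}\leq\av{\rho^{-1/2}}_T$ by Jensen's inequality.
\end{proof}

Let $u\in V_L$, $X=\DD u$ and $F=\sa X$. By \eqref{ell}, \eqref{poly} and \eqref{dbl},
\begin{gather}
\sum_j\big(\|X_j\|^2_{(w_j)_L}+\|F_j\|_{1/w_j}^2\big)\lesssim\|u\|_\Lambda^2,\label{XF}\\
[\sa_{jj'}]_T\lesssim\av{w_j}_T^{1/2}\av{w_{j'}}_T^{1/2}.\label{ajj}
\end{gather}
The ratio
\[
t_{i,T}=h_T^2\av{\beta_i}_T/\av{\alpha_i}_T
\]
compares the two terms of the $i$-th component on the scale of $T$. We set $t_{i,T}=\infty$ if $m_i=n$. Define
\begin{align*}
\mu_T^2&=\sum_j\Big(\av{w_j}_T\big([X_j]^\circ_T\big)^2+\frac{[F_j]_T^2}{\av{w_j}_T}\Big),\\
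o_T^2&=\sum_j\Big(\av{w_j}_T\osc_T(X_j)^2+\frac{\osc_T(F_j)^2}{\av{w_j}_T}\Big),\\
\delta_T^2&=\sum_{j,j'}\frac{\osc_T(\sa_{jj'})^2}{\av{w_j}_T\av{w_{j'}}_T}+\sum_i\min(t_{i,T},1/t_{i,T}).
\end{align*}
Let $\varepsilon_T=o_T+\delta_T\mu_T$ if $T$ is deep, and $\varepsilon_T=\mu_T$ if $T$ is shallow. The treatment of $\delta_T$ below is in the spirit of the Carleson measure description of $A_\infty$ weights in \cite{FKP}.

\begin{theorem}\label{sum}
For all $u\in V_L$,
\[
\sum_{l=l_0}^L\sum_{T\in\TT_l}\varepsilon_T^2|T|\lesssim A^2(1+\log A)^2\|u\|_\Lambda^2.
\]
\end{theorem}

\begin{proof}
\emph{Shallow elements.} If $T$ is shallow, the points of $\NN^\circ(T)$ have distance $\simeq h_T$ from $\partial\Omega$. The sets $\NN^\circ(T)$ therefore have bounded overlap, even when all levels are taken together. The Cauchy--Schwarz inequality and \eqref{AL} give
\[
\av{w_j}_T\big([X_j]_T^\circ\big)^2|T|\lesssim A\int_{\NN^\circ(T)}(w_j)_L|X_j|^2.
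\]
Let $B_T$ be the inscribed ball of $T$ with its radius halved. These balls have bounded overlap for the same reason. By doubling,
\[
\frac{[F_j]_T^2|T|}{\av{w_j}_T}\lesssim w_j(T)\inf_T\big(\MM_{w_j}(F_j/w_j)\big)^2\lesssim\int_{B_T}w_j\big(\MM_{w_j}(F_j/w_j)\big)^2.
\]
By \eqref{XF}, the shallow elements contribute at most $CA\|u\|_\Lambda^2$.

\emph{Deep elements.} We select a family of principal elements. The maximal deep elements are principal. If $S$ is principal, then so are its maximal descendants $T$ of level at most $L$ for which
\[
[f]_T>16NC_1[f]_S
\]
for one of the $8N$ functions $f=X_j,F_j,w_j,\sigma_j$. Let $E_S$ be what remains of $S$ when these descendants are removed. The sets $E_S$ do not overlap, and $|E_S|\geq|S|/2$ by \eqref{weak}. Let $\FF(S)$ consist of the deep elements whose smallest principal ancestor is $S$, including $S$ itself, and put
\[
b_S^2=\sum_j\big([X_j]_S^2[w_j]_S+[F_j]_S^2[\sigma_j]_S\big).
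\]
For $T\in\FF(S)$ we have $[X_j]_T\lesssim[X_j]_S$, $[F_j]_T\lesssim[F_j]_S$, and
\begin{equation}\label{range}
\av{w_j}_T\lesssim[w_j]_S,\qquad\av{w_j}_T^{-1}\leq\av{\sigma_j}_T\lesssim[\sigma_j]_S.
\end{equation}
Hence $\mu_T\lesssim b_S$, and Lemma~\ref{carleson} gives $\sum_{\FF(S)}o_T^2|T|\lesssim b_S^2|S|$.

By \eqref{ball}, $[w_j]_S[\sigma_j]_S\lesssim A$. For each pair $j,j'$, \eqref{range} therefore lets us split $\FF(S)$ into at most $C(1+\log A)^2$ classes, in each of which $\av{w_j}_T$ and $\av{w_{j'}}_T$ vary by at most a factor of two. By \eqref{ajj} and Lemma~\ref{carleson}, the $(j,j')$ term of $\delta_T^2|T|$ has sum $\lesssim|S|$ over each class. In a class for the pair $(\beta_i,\alpha_i)$, the ratio $t_{i,T}$ is comparable to a fixed multiple of $h_T^2$. The sum of $\min(t_{i,T},1/t_{i,T})|T|$ over the class is then bounded by $|S|$ times two geometric series. Altogether,
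\[
\sum_{T\in\FF(S)}\varepsilon_T^2|T|\lesssim(1+\log A)^2b_S^2|S|.
\]

Apply Lemma~\ref{maximal} to $f=X_j$ with $\rho=(w_j)_L$, and to $f=|F_j|_L$ with $\rho=\sigma_j$. Taking means on $\TT_L$ changes neither $[F_j]_S$ nor $[w_j]_S$, and $\||F_j|_L\|_{\sigma_j}\leq\|F_j\|_{1/w_j}$ by the Cauchy--Schwarz inequality. By \eqref{XF}, we obtain a function $g$ with $\|g\|_{L^2}\lesssim\|u\|_\Lambda$ and $b_S\lesssim A\av g_S$. Thus
\[
\sum_Sb_S^2|S|\lesssim A^2\sum_S\int_{E_S}(\MM g)^2\lesssim A^2\|u\|_\Lambda^2.\qedhere
\]
\end{proof}

\section{The Multigrid Algorithm}\label{algorithm}

The algorithm is the standard one of \cite{AFW00,O19}, and it involves the weights only through $\Lambda$. The vertices of each mesh may be ordered arbitrarily.

\begin{algorithm}[V-cycle]
For $u\in V_l$ and a linear functional $f$ on $V_l$, define $\mathrm{mg}_l(u,f)$ as follows. If $l=0$, return the solution in $V_0$ of $\Lambda(\cdot,v)=f(v)$, $v\in V_0$. If $l\geq1$, return $u$ after these updates:
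\begin{enumerate}
\item For each vertex $\nu$ of $\TT_l$ in turn, add to $u$ the $e\in V_{l,\nu}$ with $\Lambda(e,v)=f(v)-\Lambda(u,v)$ for all $v\in V_{l,\nu}$.
\item Add $\mathrm{mg}_{l-1}(0,f-\Lambda(u,\cdot))$ to $u$.
\item Repeat step (1) with the vertices in the opposite order.
\end{enumerate}
\end{algorithm}

For $L\geq1$, list $W_0=V_0$ and the spaces $V_{l,\nu}$, $1\leq l\leq L$, as $W_0,\dots,W_J$. The list runs from coarse to fine, and within a level it follows step (3). Let $P_p$, also written $P_{l,\nu}$, be the $\Lambda$-orthogonal projection onto $W_p$. The error operator of the iteration $u\mapsto\mathrm{mg}_L(u,f)$ is
\[
E_L=\Theta\Theta^*,\qquad\Theta=(I-P_J)\cdots(I-P_0).
\]
We define $K_L$ by
\[
\|E_L\|_\Lambda=\|\Theta\|_\Lambda^2=1-1/K_L,
\]
so that uniform convergence means that $K_L$ is bounded. Our main result is the following characterization.

\begin{theorem}\label{main}
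Let $w$ be a doubling weight, and let $K_L(\tau)$ belong to problem \eqref{model} on the Raviart--Thomas space $V_L^{n-1}$. Then $K_L(\tau)$ is bounded uniformly in $L\geq1$ and $\tau>0$ if and only if $A(w)<\infty$. Moreover, there are $C,\vartheta>0$, depending only on $\Omega$, the mesh sequence and the doubling constant, such that for all $L\geq1$,
\begin{equation}\label{twosided}
C^{-1}A_L(w)^\vartheta\leq\sup_{\tau>0}K_L(\tau)\leq CA_L(w)^2\big(1+\log A_L(w)\big)^2.
\end{equation}
\end{theorem}

The power $A_L(w)^2$ cannot be lowered (Proposition~\ref{critical}). Each half of Theorem~\ref{main} is a case of a more general statement.

\begin{theorem}\label{suff}
Let $\Lambda$ be given by \eqref{ell} and \eqref{form} with doubling weights $w_1,\dots,w_{2N}$, and let $A=\max_jA_L(w_j)$. Then
\[
K_L\leq CA^2(1+\log A)^2,
\]
where $C$ depends only on $\Omega$, the mesh sequence, $N$, $\kappa$ and the doubling constants.
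\end{theorem}

\begin{theorem}\label{nec}
Let $\alpha$ be a doubling weight, let $\beta$ be an arbitrary weight, and let $K_L(\tau)$ belong to the form $\int\beta\,u\cdot v+\tau\int\alpha\dive u\dive v$ on $V_L^{n-1}$. Then
\[
\liminf_{\tau\to\infty}K_L(\tau)\geq C^{-1}A_L(\alpha)^\vartheta,
\]
where $C,\vartheta>0$ depend only on $\Omega$, the mesh sequence and the doubling constant of $\alpha$.
\end{theorem}

\section{Multigrid Analysis}\label{analysis}

We use two facts about products of projections. For a linear functional $\Phi$, let $\|\Phi\|_W$ be the norm of its restriction to $(W,\|\cdot\|_\Lambda)$.

\begin{lemma}\label{abstract}
We have
\begin{equation}\label{XZ}
K_L=1+\sup_{\|u\|_\Lambda=1}\ \inf_{u=\sum u_p,\ u_p\in W_p}\ \sum_p\Big\|P_p\sum_{q>p}u_q\Big\|_\Lambda^2,
\end{equation}
and for every linear functional $\Phi$ on $V_L$,
\begin{equation}\label{dual}
\|\Phi\|_{V_L}^2\leq4K_L\sum_p\|\Phi\|_{W_p}^2.
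\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{XZ} is due to Xu and Zikatanov \cite{XZ}. For \eqref{dual}, let $\Phi=\Lambda(e,\cdot)$, $e_{-1}=e$ and $e_p=(I-P_p)e_{p-1}$. Then $b:=\|e\|_\Lambda^2-\|\Theta e\|_\Lambda^2$ equals $\sum_p\|P_pe_{p-1}\|_\Lambda^2$, and
\[
b\leq2\Lambda(e,e-\Theta e)=2\sum_p\Lambda(P_pe,P_pe_{p-1}).
\]
Hence $\|e\|_\Lambda^2/K_L\leq b\leq4\sum_p\|P_pe\|_\Lambda^2$.
\end{proof}

We now construct the decomposition to be used in \eqref{XZ}. Let $L>l_0$ and $u\in V_L$, and keep the notation of section~\ref{square}. Operators act on $u$ componentwise. The approximations $\Pi_lu$ need a correction, because they follow the unweighted local means of $u$. Where the term without derivatives dominates, the patch solves see weighted means, and the difference between the two need not be square summable over the levels.

Put $|\xi|_T^2=\sum_j\av{w_j}_T|\xi_j|^2$, so that $\av\sa_T\xi\cdot\xi\simeq|\xi|_T^2$. Let
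\[
I(T)=\{i\leq N:\ t_{i,T}>1\},
\]
and let $\Xi(T)$ be the space of vectors whose blocks outside $I(T)$ vanish. For an interior element $T$, define $c_T\in\Xi(T)$ by
\begin{equation}\label{cT}
\av\sa_T\big(\av X_T+c_T\big)\cdot\eta=\av F_T\cdot\eta\quad\text{for all }\eta\in\Xi(T).
\end{equation}
For the other elements let $c_T=0$. We also regard $c_T$ as an $N$-tuple of constant forms, and then $\DD c_T=c_T$. For each simplex $s$ of $\TT_l$ choose an element $T(s)\in\TT_l$ containing it. For $l_0\leq l\leq L$, define $z_l,U_l\in V_l$ by
\[
z_l^i=\sum_{\dim s=m_i}\Big(\int_sc^i_{T(s)}\Big)\phi_s,\qquad U_l=\Pi_lu+z_l.
\]
For $l>l_0$, Theorem~\ref{decomp} and \eqref{nodal} give
\[
U_l-U_{l-1}=\sum_\nu u_{l,\nu},\qquad u_{l,\nu}=\Delta_{l,\nu}u+(z_l-z_{l-1})^{(\nu)}\in V_{l,\nu}.
\]

\begin{lemma}\label{local}
Let $\nu$ be a vertex of $T\in\TT_l$, $l_0\leq l\leq L$, and let $\omega=\omega_{l,\nu}$. Then
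\begin{equation}\label{crude}
|\DD U_l|_T+|\DD z_l^{(\nu)}|_T\lesssim\mu_T\quad\text{on }\omega.
\end{equation}
If $l>l_0$, then also
\begin{equation}\label{fine}
\|u_{l,\nu}\|_\Lambda^2+\|P_{l,\nu}(u-U_l)\|_\Lambda^2\lesssim\varepsilon_T^2|T|.
\end{equation}
\end{lemma}

\begin{proof}
Call an element of level $l$ or $l-1$ a neighbor of $T$ if its distance from $T$ is at most $3c_0h_l$. On $\omega$, the functions $z_l$ and $z_{l-1}$ involve $c_{T'}$ only for neighbors $T'$. Neighbors lie in $\NN(T)$, and interior neighbors lie in $\NN^\circ(T)$. By \eqref{dbl}, $|\cdot|_{T'}\simeq|\cdot|_T$ and $t_{i,T'}\simeq t_{i,T}$. Testing \eqref{cT} for $T'$ with $\eta=c_{T'}$ thus gives
\begin{equation}\label{csize}
|c_{T'}|_T\lesssim\mu_T.
\end{equation}
We will use three more observations. First, $c^i_{T'}\neq0$ implies $t_{i,T}\gtrsim1$. For such $i$, the inverse inequality gives
\begin{equation}\label{inverse}
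\av{\alpha_i}_T\|dv\|^2_{L^\infty(\omega)}\lesssim\av{\beta_i}_T\|v\|^2_{L^\infty(\omega)}\quad\text{for }v\in V_l^{m_i}.
\end{equation}
Second, by \eqref{dbl} and \eqref{poly},
\begin{equation}\label{norm}
\|v\|_\Lambda^2\simeq|T|\sup_\omega|\DD v|_T^2\quad\text{for }v\in V_{l,\nu}.
\end{equation}
Third, by \eqref{ajj}, bounded fields $Y$ and $Y'$ satisfy
\begin{equation}\label{aYY}
\int_\omega|\sa Y\cdot Y'|\lesssim|T|\sup_\omega|Y|_T\,\sup_\omega|Y'|_T.
\end{equation}

Because $\Pi_l$ and $\Delta_{l,\nu}$ commute with $d$, the bounds \eqref{b1} and \eqref{b2} apply to every block of $X$. From \eqref{b1}, \eqref{csize} and \eqref{inverse} we obtain \eqref{crude}, and for $l>l_0$ also $|\DD u_{l,\nu}|_T\lesssim\mu_T$.

For the rest of the proof let $l>l_0$, and let $v\in V_{l,\nu}$ satisfy $\sup_\omega|\DD v|_T=1$. By \eqref{norm}, it suffices to show that
\begin{equation}\label{goal}
|\DD u_{l,\nu}|_T\lesssim\varepsilon_T,\qquad|\Lambda(u-U_l,v)|=\Big|\int_\omega(F-\sa\DD U_l)\cdot\DD v\Big|\lesssim\varepsilon_T|T|.
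\end{equation}
The estimates above prove \eqref{goal} with $\mu_T$ in place of $\varepsilon_T$. This settles the case of shallow $T$. It also settles the case in which $T$ is deep and $I(T')\neq I(T)$ for some neighbor $T'$. Indeed, then $t_{i,T}\simeq1$ for some $i$, so $\delta_T\gtrsim1$.

It remains to treat a deep $T$ with $I(T')=I(T)$ for all neighbors $T'$. All of these are interior. Let $\xi=\av X_T+c_T$, so that $|\xi|_T\lesssim\mu_T$. Subtracting \eqref{cT} for $T$ from \eqref{cT} for $T'$, we find for $\eta\in\Xi(T)$ that
\begin{align*}
\av\sa_{T'}(c_{T'}-c_T)\cdot\eta={}&(\av F_{T'}-\av F_T)\cdot\eta-(\av\sa_{T'}-\av\sa_T)\xi\cdot\eta\\
&-\av\sa_{T'}(\av X_{T'}-\av X_T)\cdot\eta.
\end{align*}
We have $|\av f_{T'}-\av f_T|\lesssim\osc_T(f)$ for every $f$, by the definition of $Z(T)$. Taking $\eta=c_{T'}-c_T$ therefore yields $|c_{T'}-c_T|_T\lesssim o_T+\delta_T\mu_T=\varepsilon_T$. Constant forms belong to every Whitney space, so with \eqref{inverse} this gives
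\[
|\DD(z_l-c_T)|_T+|\DD(z_{l-1}-c_T)|_T\lesssim\varepsilon_T\quad\text{on }\omega.
\]
Using \eqref{b2}, and \eqref{inverse} once more, we conclude that
\[
|\DD u_{l,\nu}|_T+|\DD U_l-\xi|_T\lesssim\varepsilon_T\quad\text{on }\omega.
\]
This proves the first half of \eqref{goal}. By \eqref{aYY}, it also allows us to replace $\DD U_l$ by $\xi$ in the second half.

Let $\eta=|T|^{-1}\int_\omega\DD v\,dx$, and write
\begin{align*}
\int_\omega(F-\sa\xi)\cdot\DD v={}&\int_\omega(F-\sa\xi)\cdot(\DD v-\eta\chi_T)\\
&+|T|\big(\av F_T-\av\sa_T\xi\big)\cdot\eta.
\end{align*}
Each component of $\av{w_j}_T^{1/2}(\DD v-\eta\chi_T)_j$ is a bounded multiple of a function in $Z(T)$. The first term is thus at most $C(o_T+\delta_T\mu_T)|T|$. In the second term, the blocks in $I(T)$ contribute nothing, by \eqref{cT}. The blocks $N+1,\dots,2N$ of $\eta$ vanish, by \eqref{cancel}. For the remaining blocks $i$ we have $m_i<n$ and $t_{i,T}\leq1$, and \eqref{cancel} gives
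\[
\av{\beta_i}_T^{1/2}|\eta_i|\lesssim\av{\beta_i}_T^{1/2}h_l\|dv^i\|_{L^\infty}\leq t_{i,T}^{1/2}\leq\delta_T.
\]
The second term is thus at most $C\delta_T\mu_T|T|$, and \eqref{goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{suff}]
For $1\leq l\leq l_0$ and $v\in V_l^m$, we have $\|v\|_{w_j}^2\simeq w_j(\Omega)\|v\|_{L^\infty}^2$. The maps of Lemma~\ref{coarse} commute with $d$, so on these levels their $\Lambda$-norms are $\lesssim1$. If $L\leq l_0$, the number of subspaces is bounded, and \eqref{XZ} gives $K_L\lesssim1$.

Let $L>l_0$, and put $\Gamma=A^2(1+\log A)^2\|u\|_\Lambda^2$. With Lemma~\ref{coarse} on level $l_0$, we decompose $u$ as
\[
u=\pi_0U_{l_0}+\sum_\nu\pi_\nu U_{l_0}+\sum_{l=l_0+1}^L\sum_\nu u_{l,\nu}+\sum_\nu\big(\Delta^*_{L,\nu}u-z_L^{(\nu)}\big).
\]
Let $u_p$ be the part assigned to $W_p$. We claim that $\sum_p\|u_p\|_\Lambda^2\lesssim\Gamma$. The elements of $\TT_{l_0}$ are shallow, so \eqref{crude} and Theorem~\ref{sum} give $\|U_{l_0}\|_\Lambda^2\lesssim\Gamma$. This bounds the first two terms. The third is bounded by \eqref{fine} and Theorem~\ref{sum}. For the last, \eqref{b3}, commutativity and \eqref{poly} give $\sum_\nu\|\Delta^*_{L,\nu}u\|_\Lambda^2\lesssim\|u\|_\Lambda^2$. Moreover, by \eqref{crude}, the Cauchy--Schwarz inequality and \eqref{XF},
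\[
\sum_\nu\|z_L^{(\nu)}\|_\Lambda^2\lesssim\sum_{T\in\TT_L}\mu_T^2|T|\lesssim\|u\|_\Lambda^2.
\]
This proves the claim.

Now consider the sum in \eqref{XZ}. There are boundedly many subspaces of level at most $l_0$. For each of them, $\sum_{q>p}u_q=u-\sum_{q\leq p}u_q$ has squared norm $\lesssim\Gamma$. If $W_p=V_{l,\nu}$ with $l>l_0$, then $\sum_{q>p}u_q$ consists of the later parts of level $l$, together with $u-U_l$ if $l<L$. A patch overlaps boundedly many patches of its own level, so the parts of the same level contribute at most $C\sum_p\|u_p\|_\Lambda^2$ in total. The terms $P_{l,\nu}(u-U_l)$ contribute at most $C\Gamma$, by \eqref{fine} and Theorem~\ref{sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nec}]
Let $K_*=\liminf_{\tau\to\infty}K_L(\tau)$, which we may assume finite. For $g\in L^1(\Omega)$, let $\Phi(v)=\int g\dive v$. The divergence maps $V_L^{n-1}$ onto the piecewise constants. Testing with a fixed $v$ such that $\dive v=g_L/\alpha_L$ shows that
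\[
\liminf_{\tau\to\infty}\tau\|\Phi\|^2_{V_L}\geq\int_\Omega g_L^2/\alpha_L.
\]
If $v\in V^{n-1}_{l,\nu}$ and $\omega=\omega_{l,\nu}$, then $\tau\alpha(\omega)\|\dive v\|^2_{L^\infty}\lesssim\|v\|_\Lambda^2$. If $\omega$ does not meet $\partial\Omega$, then also $\int\dive v=0$. Hence \eqref{dual} gives
\begin{equation}\label{test}
\int_\Omega\frac{g_L^2}{\alpha_L}\lesssim K_*\bigg(\frac{\|g\|_{L^1}^2}{\alpha(\Omega)}+\sum_{l=1}^L\sum_\nu\frac{\|g-c_{l,\nu}\|^2_{L^1(\omega_{l,\nu})}}{\alpha(\omega_{l,\nu})}\bigg).
\end{equation}
Here $c_{l,\nu}=0$ if the patch meets $\partial\Omega$, and $c_{l,\nu}$ is any constant otherwise.

Let $A=A_L(\alpha)$. We may assume $A>1$. Let $T\in\TT_{l'}$ attain the maximum in \eqref{AL}, and put $b=|T|^2/\alpha(T)$. Choose $0\leq g\leq1$ with $g=1$ on $T$ and $|\nabla g|\lesssim1/h_T$, whose support has diameter $\lesssim h_T$ and distance $\gtrsim h_T$ from $\partial\Omega$. The left side of \eqref{test} is at least $Ab$. There is a fixed $q_0\geq1$ with the following property: all patches of level at least $l'+q_0$ that meet $\supp g$ lie in a union $G$ of boundedly many interior elements of level $l'+q_0$ near $T$.

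On each level $l<l'+q_0$, boundedly many patches meet $\supp g$. We take $c_{l,\nu}=0$, and each of them contributes at most $C|T|^2/\alpha(\omega_{l,\nu})$. The masses of the ancestors of $T$ grow geometrically. Indeed, the ancestor of an element $Q$ a suitable fixed number of levels up contains a second element of the level of $Q$, and so has mass at least $(1+c)\alpha(Q)$ by \eqref{dbl}. These levels and the first term of \eqref{test} therefore contribute at most $Cb$.

On a level $l=l'+q\leq L$ with $q\geq q_0$, we take $c_{l,\nu}=g(\nu)$. This level contributes at most $C4^{-q}\int_G1/\alpha_l$. By Jensen's inequality and \eqref{AL},
\[
\int_G1/\alpha_l\leq\int_G1/\alpha_L\lesssim Ab.
\]
Repeated use of \eqref{dbl} also gives $\int_G1/\alpha_l\lesssim D^qb$ for a fixed $D\geq2$. Define $\vartheta\in(0,1]$ by $D^\vartheta=2$. Then $\min(A,D^q)\leq A^{1-\vartheta}2^q$, and \eqref{test} becomes
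\[
Ab\lesssim K_*\Big(1+A^{1-\vartheta}\sum_q2^{-q}\Big)b.
\]
Hence $A^\vartheta\lesssim K_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The weights $w$ and $\tau w$ have the same doubling constant and the same $A_L$. Theorems~\ref{suff} and \ref{nec} therefore give \eqref{twosided}, and Lemma~\ref{equiv} gives the equivalence.
\end{proof}

\section{Examples}\label{examples}

We apply the theorems to powers of distance functions and to axisymmetric problems. In this section the constants may depend on the weights in question.

\subsection*{Degeneracy at the boundary}
Let $\Sigma$ be a nonempty closed set disjoint from $\Omega$, and let $\gamma\geq0$. If $w$ is doubling and $A(w)<\infty$, then the same holds for
\begin{equation}\label{bdry}
\dist(\cdot,\Sigma)^\gamma\,w.
\end{equation}
Indeed, $\dist(\cdot,\Sigma)$ varies by at most a factor of three on a ball $B$ with $2B\subset\Omega$, which gives \eqref{A2}. For $x\in\overline\Omega$ and $\rho\leq\operatorname{diam}\Omega$, the set $B(x,\rho)\cap\Omega$ contains such a ball of radius $\simeq\rho$. On it, $\dist(\cdot,\Sigma)$ is comparable to its supremum over $B(x,2\rho)$, which gives doubling. So the weights may vanish to any finite order on any closed part of the boundary.

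\subsection*{Degeneracy in the interior}
For every degree $m<n$, there is a family of weights for which Theorem~\ref{suff} gives the exact threshold.

\begin{prop}\label{flat}
Let $0\leq m<n$, let $\Sigma$ be an affine subspace of codimension $m+1$ that meets $\Omega$, and let $w=\dist(\cdot,\Sigma)^\gamma$ with $\gamma>-(m+1)$. The V-cycle for $\int w(u\cdot v+\tau\,du\cdot dv)$ on $V_L^m$ converges uniformly in $L$ and $\tau$ if and only if $\gamma<m+1$. If $\gamma>m+1$, then $\sup_\tau K_L(\tau)\gtrsim h_L^{m+1-\gamma}$.
\end{prop}

\begin{proof}
For $|\gamma|<m+1$, $w$ is an $A_2$ weight on $\RR^n$, hence doubling on the Lipschitz domain $\Omega$, and Theorem~\ref{suff} applies.

Let $\gamma\geq m+1$. Use coordinates $(x',x'')$ with $x'\in\RR^{m+1}$ and $\Sigma=\{x'=0\}$. Choose $\rho>0$ and $g=g'(x')g''(x'')\in C_c^\infty(\Omega)$ with $g'=1$ for $|x'|\leq2\rho$ and $\int g''dx''=1$. (The variable $x''$ is absent if $m=n-1$.) Let
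\[
\Phi(v)=\int_\Omega g\,dv\wedge dx''=-\int_\Omega dg\wedge v\wedge dx''.
\]
The second expression involves $v$ only where $|x'|\geq2\rho$. For large $l$, the functional $\Phi$ therefore vanishes on $V^m_{l,\nu}$ unless the patch avoids $\partial\Omega$ and $w\simeq1$ on it. In that case \eqref{cancel} gives $|\Phi(v)|\lesssim h_l\|dv\|_{L^1}$. Hence $\tau\sum_\nu\|\Phi\|^2_{V^m_{l,\nu}}\lesssim h_l^2$. On the finitely many other levels, $|\Phi(v)|\lesssim\|dv\|_w$. Thus $\tau\sum_p\|\Phi\|_{W_p}^2\lesssim1$.

Let $f=\chi(x')(|x'|^2+h_L^2)^{-\gamma/2}$, where $0\leq\chi\leq1$ is a smooth radial cutoff that equals one near zero and vanishes for $|x'|\geq\rho$. Let $b_L=\int f\,dx'$. Then $b_L\simeq L$ if $\gamma=m+1$, and $b_L\simeq h_L^{m+1-\gamma}$ otherwise. Let $u$ be the $m$-form corresponding to the smooth radial field on $\RR^{m+1}$ with divergence $f$, so that $du=f\,dx'$. For $|x'|\geq\rho$, it equals $b_L$ times a fixed smooth form. The canonical interpolant $v\in V_L^m$ of $u$ therefore satisfies
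\[
\Phi(v)=\Phi(u)+O(h_Lb_L)=b_L(1+O(h_L)).
\]
Interpolation commutes with $d$, so $|dv|\lesssim(|x'|+h_L)^{-\gamma}$ and $\|dv\|_w^2\lesssim b_L$. Letting $\tau\to\infty$ in \eqref{dual} gives $\sup_\tau K_L(\tau)\gtrsim b_L$.
\end{proof}

For instance, let $r$ be the distance to a line through a three-dimensional domain, and let $\gamma>-2$. The V-cycle in $H(\curl)$ with weight $r^\gamma$ is then robust exactly for $\gamma<2$. The next result shows that the exponent two in \eqref{twosided} is optimal.

\begin{prop}\label{critical}
Let $x_0\in\Omega$ and $w=|x-x_0|^n$. For problem \eqref{model}, $A_L(w)\lesssim L$ and $\sup_\tau K_L(\tau)\gtrsim L^2$.
\end{prop}

\begin{proof}
The first bound follows from $w_l\simeq(|x-x_0|+h_l)^n$. Use \eqref{test} with $g=\max(0,\log(\rho/|x-x_0|))$, where $B(x_0,2\rho)\subset\Omega$. The left side is $\gtrsim L^3$ for large $L$. On the right side, take $c_{l,\nu}$ to be the mean of $g$ on the patch whenever this is allowed. The patches within distance $h_l$ of $x_0$ contribute $O(1)$ on each level, since $g$ has bounded mean oscillation. For large $l$, a patch at distance $R\geq h_l$ contributes $\lesssim h_l^{n+2}R^{-n-2}$, and these contributions also sum to $O(1)$ on each level. Thus $L^3\lesssim K_*L$.
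\end{proof}

\subsection*{Axisymmetric problems}
Let $\Omega\subset\{(r,z):r>0\}$ be a Lipschitz polygon, and let $k\neq0$ be an integer. The Fourier finite element space $C_l$ of \cite{O15,O19} consists of the fields $u=(u_r,u_\theta,u_z)$ for which $u_{rz}=(u_r,u_z)$ is a Raviart--Thomas field on $\TT_l$ and $(ku_\theta-u_r)/r$ is piecewise constant. The divergence of the $k$-th mode is
\[
\dive^ku=\partial_ru_r+\partial_zu_z+(u_r-ku_\theta)/r.
\]

\begin{prop}\label{axi}
Let $\beta\leq\alpha$ be doubling weights with $A(\alpha),A(\beta)<\infty$. Then the vertex patch V-cycle for $\int\beta\,u\cdot v+\int\alpha\dive^ku\dive^kv$ on $C_L$ converges uniformly in $L$ and in $k\neq0$.
\end{prop}

\begin{proof}
Let $f=\dive^ku$, so that $ku_\theta=u_r+r(\dive u_{rz}-f)$. The map $u\mapsto(u_{rz},f)$ does not depend on the level. It is a bijection from $C_l$ onto $V_l^1\times V_l^2$, and it preserves supports. Since $r$ is bounded and $|k|\geq1$,
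\[
\beta|u|^2+\alpha f^2\simeq\beta|u_{rz}|^2+k^{-2}r^2\beta\,|\dive u_{rz}|^2+\alpha f^2
\]
pointwise, uniformly in $k$. This is \eqref{ell}. The weight $r^2\beta$ has the form \eqref{bdry}, and the constant factor $k^{-2}$ has no effect on Theorem~\ref{suff}.
\end{proof}

The convergence theorem of \cite{O19} is the case $\alpha=\beta=r$, with $k$ fixed and a convex body of revolution.

\section{Concluding Remarks}\label{conclusion}

Among doubling weights, the interior $A_2$ condition is exactly what the lowest order vertex patch V-cycle in $H(\dive)$ needs in order to be robust in the meshsize and in $\tau$ under natural boundary conditions. Doubling is a standing hypothesis, and we do not claim that it is necessary. The proof of necessity lets $\tau\to\infty$, so it does not describe the admissible weights for one fixed $\tau$. For $H(\curl)$ in three dimensions we have shown that the condition is sufficient, and that it is sharp for powers of the distance to a line, but we have no full characterization. Higher order elements, locally refined meshes and mixed boundary conditions are not treated here. Essential conditions on the whole boundary are discussed in Remark~\ref{essential}.

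\section{Appendix: Proof of Theorem~\ref{decomp}}

Following the idea of Sch\"oberl \cite{S01,S05}, we average the degrees of freedom over simplices with displaced vertices. We then connect consecutive levels by a local chain homotopy that vanishes on constant forms.

\emph{Step 1: moving into the domain.} There are a continuous field $Y$ on $\overline\Omega$ and an $\epsilon>0$ such that
\begin{equation}\label{cone}
x+t(Y(x)+z)\in\Omega\quad\text{for }x\in\overline\Omega,\ 0<t\leq\epsilon,\ |z|\leq\epsilon.
\end{equation}
Indeed, $\overline\Omega$ has a finite open cover on each member of which \eqref{cone} holds with a constant vector $Y_i$. Take $Y=\sum\chi_iY_i$ with a subordinate partition of unity, decrease $\epsilon$, and make the displacements $t\chi_i(x)(Y_i+z)$ one after another.

Let $M_1=4(2c_0+1)/\epsilon$. For a vertex $\nu$ of $\TT_l$, let $B_{l,\nu}$ be the ball of radius $h_l$ centered at $\nu+M_1h_lY(\nu)$. For $x\in\overline\Omega$, consider the convex set
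\[
G_l(x)=\{x+t(Y(x)+z):\ M_1h_l\leq t\leq2M_1h_l,\ |z|\leq\epsilon/2\}.
\]
Choose $l_0\geq1$ so that $2M_1h_{l_0}\leq\epsilon$, and so that $Y$ varies by at most $\epsilon/4$ over distances up to $2c_0h_{l_0}$. For $l\geq l_0$, we then have
\begin{equation}\label{hull}
B_{q,\nu}\subset G_l(x)\quad\text{if }q\in\{l-1,l\}\text{ and }|\nu-x|\leq2c_0h_l.
\end{equation}
By \eqref{cone}, the segments from $x$ to $G_l(x)$ lie in $\overline\Omega$, and $G_l(x)$ has distance at least $M_1h_l\epsilon/2>c_0h_l$ from $\partial\Omega$. Hence $G_l(x)$ meets only interior elements of $\TT_l$. We fix $M>5c_0$ so large that these segments stay at distance less than $Mh_l$ from $T\in\TT_l$ whenever $\dist(x,T)\leq c_0h_l$. In particular $G_l(\nu)\subset\NN^\circ(T)$ for each vertex $\nu$ of $T$.

Choose $\psi_{l,\nu}\in C_c^\infty(B_{l,\nu})$ with
\begin{equation}\label{moments}
\int\psi_{l,\nu}=1,\qquad\int y\,\psi_{l,\nu}(y)\,dy=\nu,\qquad|\psi_{l,\nu}|+h_l|\nabla\psi_{l,\nu}|\lesssim h_l^{-n}.
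\end{equation}
One may take $\psi_{l,\nu}=\varphi+M_1h_lY(\nu)\cdot\nabla\varphi$, where $\varphi$ is a scaled radial mollifier on $B_{l,\nu}$.

\emph{Step 2: averaged simplices.} Introduce a symbol $e_{l,\nu}$ for each function $\psi_{l,\nu}$, and form the exterior algebra over these symbols. Let $\partial$ be the antiderivation with $\partial e_{l,\nu}=1$, which is the usual boundary operator. Suppose that the balls of the symbols $e_0,\dots,e_m$ lie in one set $G_l(x)$ as in \eqref{hull}, and let $\psi_0,\dots,\psi_m$ be their functions. For a Whitney $m$-form $v$ of any level, define
\[
(e_0\wedge\dots\wedge e_m;v)=\int\!\cdots\!\int\Big(\int_{[y_0,\dots,y_m]}v\Big)\prod_i\psi_i(y_i)\,dy_i.
\]
This is alternating in the symbols, and we extend it linearly. The pullback of $v$ to an affine simplex in $\overline\Omega$, degenerate or not, is piecewise polynomial with matching traces. Stokes' theorem therefore gives
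\begin{equation}\label{stokes}
(c;dv)=(\partial c;v).
\end{equation}
For a monomial $c=e_0\wedge\dots\wedge e_m$, we have
\begin{equation}\label{kernel}
(c;v)=\int\zeta_c\cdot v,\qquad\supp\zeta_c\subset G_l(x),\qquad|\zeta_c|+h_l|\nabla\zeta_c|\lesssim h_l^{m-n}.
\end{equation}
To see this, write the points of the simplex as $y=\sum b_iy_i$ in barycentric coordinates. For fixed $b$, pick an $i$ with $b_i\geq1/(m+1)$, use $y$ in place of $y_i$ as the variable of integration, and apply the bounds in \eqref{moments}.

Let $\sg$ be the algebra homomorphism into $\bigwedge\RR^{n+1}$ with $\sg e_{l,\nu}=(1,\nu)$. If $\xi$ is a constant form, then $\int_{[y_0,\dots,y_m]}\xi$ is an alternating multilinear function of the vectors $(1,y_i)$. By \eqref{moments}, $(c;\xi)$ is therefore a linear function of $\sg c$, and for a monomial it is the integral of $\xi$ over the simplex spanned by the undisplaced vertices. In particular,
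\begin{equation}\label{zero}
\sg c=0\quad\text{implies}\quad(c;\xi)=0\text{ for all constant forms }\xi.
\end{equation}

For a simplex $s=[\nu_0,\dots,\nu_m]$ of $\TT_l$, let $e_s=e_{l,\nu_0}\wedge\dots\wedge e_{l,\nu_m}$, and define
\[
\Pi_lv=\sum_s(e_s;v)\phi_s.
\]
This operator reproduces constant forms, and it commutes with $d$ by \eqref{stokes}. Its part of \eqref{b1} follows from \eqref{kernel} with $x=\nu$. Its part of \eqref{b2} follows because $v\mapsto(e_s;v-\av v_T)$ has the kernel $\zeta_{e_s}-\chi_T|T|^{-1}\int\zeta_{e_s}$, which has mean zero.

\emph{Step 3: the homotopy.} Let $l>l_0$, and let $\lambda_{\nu'}$ be the hat functions of $\TT_{l-1}$. Define
\[
\sfp e_{l,\nu}=\sum_{\nu'}\lambda_{\nu'}(\nu)e_{l-1,\nu'},
\]
and extend $\sfp$ multiplicatively. The hat functions reproduce affine functions, so $\partial\sfp=\sfp\partial$ and $\sg\sfp=\sg$. The integral of the coarse Whitney form of $[\nu_0',\dots,\nu_m']$ over the fine simplex $s=[\nu_0,\dots,\nu_m]$ is $\det(\lambda_{\nu'_i}(\nu_j))$. Hence
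\begin{equation}\label{diff}
\int_s(\Pi_l-\Pi_{l-1})v=(e_s-\sfp e_s;v).
\end{equation}
We define a linear map $H$ on the span of $1$ and the $e_s$ by the cone construction from the method of acyclic carriers. By induction on the dimension of $s$, let
\[
H1=0,\qquad He_s=e_{l,\nu(s)}\wedge c_s,\qquad c_s=e_s-\sfp e_s-H\partial e_s.
\]
We claim that
\begin{equation}\label{homotopy}
\partial H+H\partial=I-\sfp,\qquad\sg H=0,\qquad\sg\partial H=0.
\end{equation}
These identities hold on $1$. If they hold in lower dimensions, then
\[
\partial c_s=(I-\sfp-\partial H)\partial e_s=H\partial\partial e_s=0,\qquad\sg c_s=0.
\]
So $\partial He_s=c_s$, and all three identities hold on $e_s$. The same induction shows that $He_s$ has bounded coefficients. It involves only the fine symbols of the vertices of $s$ and the coarse symbols of the vertices of any one element of $\TT_{l-1}$ containing $s$. By \eqref{hull}, their balls lie in $G_l(\nu(s))$.

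For an $m$-form $v$, let
\[
R_\nu v=\sum_{\dim s=m-1,\ \nu(s)=\nu}(He_s;v)\phi_s,\qquad\Delta_{l,\nu}=dR_\nu+R_\nu d.
\]
Then $\Delta_{l,\nu}$ commutes with $d$ and takes values in $V^m_{l,\nu}$. By \eqref{stokes}, \eqref{homotopy} and \eqref{diff},
\[
\int_s\sum_\nu\Delta_{l,\nu}v=(H\partial e_s;v)+(\partial He_s;v)=\int_s(\Pi_l-\Pi_{l-1})v,
\]
which is the decomposition of $\Pi_l-\Pi_{l-1}$. By \eqref{stokes} again,
\begin{equation}\label{explicit}
\Delta_{l,\nu}v=\sum_{\substack{\dim s=m-1\\\nu(s)=\nu}}(He_s;v)\,d\phi_s+\sum_{\substack{\dim s=m\\\nu(s)=\nu}}(\partial He_s;v)\,\phi_s.
\end{equation}
Each coefficient here has a kernel as in \eqref{kernel} with $x=\nu$, and it multiplies a form of size $\lesssim h_l^{-m}$. This gives \eqref{b1}. By \eqref{homotopy} and \eqref{zero}, these kernels have mean zero, which gives \eqref{b2}.

\emph{Step 4: the finest level.} Add symbols $e_{*,\nu}$ that stand for the point masses at the vertices of $\TT_l$. Repeat Step 3 with these as the fine symbols and with $\sfp e_{*,\nu}=e_{l,\nu}$. The operator built from the point masses is the identity on $V_l^m$. Each monomial that occurs involves only the vertices of one element $T'\in\TT_l$ with $\nu\in T'$. By \eqref{hull}, every point of the corresponding simplices lies on a segment from some $x\in T'$ to $G_l(x)$, and so in $\overline\Omega$. Thus \eqref{stokes} remains valid, and $|(c;v)|\lesssim h_l^m\|v\|_{L^\infty(\NN(T))}$ for these monomials. We obtain operators $\Delta^*_{l,\nu}$ that commute with $d$ and sum to $I-\Pi_l$, and \eqref{explicit} gives \eqref{b3}. \qed

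\begin{remark}\label{essential}
Theorem~\ref{suff} also holds for forms with vanishing trace on all of $\partial\Omega$, provided that the maximum in \eqref{AL} is taken over all elements. Extend the forms by zero, and replace $Y$ by $-Y$ above. By \eqref{cone} and the continuity of $Y$, the points $x-t(Y(x)+z)$ with $x\in\partial\Omega$, $|z|\leq\epsilon/2$ and small $t>0$ lie outside $\overline\Omega$. After $l_0$ is increased, $(e_s;v)$ and $(He_s;v)$ therefore vanish for $s\subset\partial\Omega$, so the operators preserve the boundary condition. The correction $z_l$ satisfies it too, because $c_T=0$ on elements that meet $\partial\Omega$. Lemma~\ref{coarse} holds for the relative complexes. The bound \eqref{b2} is needed only on deep elements, where its proof is unchanged. In \eqref{b1} and in $\mu_T$, replace $[\cdot]^\circ_T$ by $[\cdot]_T$. Lemma~\ref{maximal} now holds for shallow elements as well, with $B_x\cap\Omega$ in place of $B_x$. It gives $\mu_T^2|T|\lesssim A^2\int_{B_T}(\MM g)^2$, which bounds their contribution to Theorem~\ref{sum}.
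\end{remark}

\end{document}
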